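\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\pt}{\partial_t}
\newcommand{\px}{\partial_x}
\newcommand{\bv}[1]{\|#1\|_{BV}}

\title{A short proof of local exact boundary controllability\\ for linearly degenerate systems of conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of T.~Li and L.~Yu on exact boundary controllability between small $BV$ states, for one-dimensional hyperbolic systems of conservation laws whose eigenvalues are nonzero, linearly degenerate and of constant multiplicity. It covers two-sided control and, under their rank conditions, one-sided control and two-sided control with fewer controls. The control times and the nonlinear $C^1$ boundary conditions are the same as theirs. We smooth the data, solve the control problem with classical solutions, and pass to the limit. Front tracking is not used, and the only fact quoted from the theory of hyperbolic systems is the local theory of $C^1$ solutions.
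\end{abstract}

\section{Introduction}

This paper is concerned with boundary control of the $n\times n$ system
\begin{equation}\label{e:cl}
\pt H(u)+\px G(u)=0\qquad\text{in }\D=\{0<t<T,\ 0<x<L\},
\end{equation}
where $H$ and $G$ are smooth maps from a small ball $B_r=\{|u|<r\}\subset\R^n$ to $\R^n$.

\subsection{Assumptions and definitions}

We work under the hypotheses of \cite{LY18}, required for all $u\in B_r$.

\begin{itemize}
\item[\bf(H1)] $DH(u)$ is invertible, and $A(u)=DH(u)^{-1}DG(u)$ is diagonalizable with real eigenvalues $\lambda_1(u)\le\dots\le\lambda_n(u)$.
\item[\bf(H2)] The multiplicities of the eigenvalues do not depend on $u$.
\item[\bf(H3)] No eigenvalue vanishes: $m$ of them are negative and $\bar m=n-m$ are positive.
\item[\bf(H4)] Every eigenvalue is linearly degenerate: $D\lambda_i(u)\xi=0$ for all $\xi$ in the eigenspace of $\lambda_i(u)$.
\item[\bf(H5)] There is an entropy pair $(\eta,\zeta)$ with $\eta$ convex. An \emph{entropy pair} is a pair of scalar $C^1$ functions with $D\eta\,A=D\zeta$.
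\end{itemize}
Let $E^-(u)$ and $E^+(u)$ be the sums of the eigenspaces of the negative and of the positive eigenvalues. The initial and boundary conditions are
\begin{equation}\label{e:ibc}
u(0+,x)=\bar u(x),\qquad b_1(u(t,0+))=g_1(t),\qquad b_2(u(t,L-))=g_2(t).
\end{equation}
Here $b_1\in C^1(B_r;\R^{\bar m})$ and $b_2\in C^1(B_r;\R^m)$ are normalized by $b_1(0)=0$, $b_2(0)=0$, and satisfy
\begin{itemize}
\item[\bf(H6)] $Db_1(u)E^+(u)=\R^{\bar m}$ and $Db_2(u)E^-(u)=\R^m$.
\end{itemize}

\begin{definition}\label{d:sol}
A measurable function $u:\D\to B_r$ is an \emph{entropy solution} of \eqref{e:cl}--\eqref{e:ibc} if \eqref{e:cl} and $\pt\eta(u)+\px\zeta(u)\le0$ hold in the sense of distributions, and the one-sided limits in \eqref{e:ibc} exist and satisfy \eqref{e:ibc} for a.e.\ $x$ and a.e.\ $t$.
\end{definition}

The aim of the control is the final condition
\begin{equation}\label{e:fc}
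u(T-,x)=u_1(x)\qquad\text{for a.e. }x\in(0,L).
\end{equation}
For a function $f$ on an interval, defined up to null sets, we write $\bv f=\sup|f|+\operatorname{Tot.Var.}(f)$. This is equivalent to the norm $|f(0+)|+\operatorname{Tot.Var.}(f)$ used in \cite{LY18}.

\subsection{Earlier work and main results}

For data that are small in $C^1$, boundary controllability was established by Li and Rao \cite{LR,Li}, without any degeneracy assumption. Entropy solutions behave differently. Bressan and Coclite \cite{BC} found genuinely nonlinear systems in which certain small $BV$ data cannot be driven to a constant while the variation stays small. Positive results are known for Temple systems \cite{AC}, for the Euler equations \cite{Gl07,Gl14}, and for piecewise $C^1$ solutions of some linearly degenerate systems \cite{Ko}.

The three theorems below are due to Li and L.~Yu \cite{LY18}. Their proof rests on the front tracking theory for mixed problems developed in \cite{LY17,Yu}. Recently Zhuo, Liu and Huang \cite[Theorem 2.8]{ZLH} showed that linear degeneracy is also necessary for exact transfer between arbitrary small $BV$ states, among strictly hyperbolic systems with nonzero speeds whose fields are genuinely nonlinear or linearly degenerate. They leave the traces free at both ends and work with the standard Riemann semigroup.

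In the statements, $\varepsilon_0$ and $C$ are positive constants depending only on the system, $b_1$, $b_2$, $L$ and $T$. If all eigenvalues have the same sign, the term containing the missing eigenvalue is read as $0$.

\begin{theorem}[Two-sided control]\label{t:two}
Assume (H1)--(H6) and
\begin{equation}\label{e:T2}
T>L\max\Big\{\frac1{|\lambda_m(0)|},\frac1{\lambda_{m+1}(0)}\Big\}.
\end{equation}
If $\varepsilon=\bv{\bar u}+\bv{u_1}\le\varepsilon_0$, there are controls with $\bv{g_1}+\bv{g_2}\le C\varepsilon$ for which \eqref{e:cl}--\eqref{e:ibc} has an entropy solution satisfying \eqref{e:fc}.
\end{theorem}

\begin{theorem}[One-sided control]\label{t:one}
Assume (H1)--(H6), $\bar m\le m$, $Db_1(0)E^-(0)=\R^{\bar m}$ and
\begin{equation}\label{e:T1}
T>L\Big(\frac1{|\lambda_m(0)|}+\frac1{\lambda_{m+1}(0)}\Big).
\end{equation}
If $\bar u,u_1,g_1$ are given with $\varepsilon=\bv{\bar u}+\bv{u_1}+\bv{g_1}\le\varepsilon_0$, there is a control with $\bv{g_2}\le C\varepsilon$ for which \eqref{e:cl}--\eqref{e:ibc} has an entropy solution satisfying \eqref{e:fc}.
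\end{theorem}

\begin{theorem}[Two-sided control with fewer controls]\label{t:few}
Assume (H1)--(H6), $\bar m\le m$ and \eqref{e:T1}. Write $b_2=(\tilde b_2,\hat b_2)$ and $g_2=(\tilde g_2,\hat g_2)$ in $\R^{\bar m}\times\R^{m-\bar m}$, and assume $D\tilde b_2(0)E^+(0)=\R^{\bar m}$. If $\bar u,u_1,\tilde g_2$ are given with $\varepsilon=\bv{\bar u}+\bv{u_1}+\bv{\tilde g_2}\le\varepsilon_0$, there are controls with $\bv{g_1}+\bv{\hat g_2}\le C\varepsilon$ for which \eqref{e:cl}--\eqref{e:ibc} has an entropy solution satisfying \eqref{e:fc}.
\end{theorem}

\begin{remark}
As in \cite{LY18}, the theorems assert the existence of an entropy solution in the sense of Definition~\ref{d:sol}. There it is constructed as a limit of front tracking approximations, and here as a limit of classical solutions. We do not compare the two constructions, and we neither use nor prove uniqueness of entropy solutions.
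\end{remark}

\subsection{Idea of the proof and plan of the paper}

The method of Li and Rao solves the system forward from $\bar u$ and backward from $u_1$, joins the two traces on a vertical line, and then solves sideways with $x$ as the evolution variable. To run it on discontinuous solutions, \cite{LY18} needs Riemann solvers, non-physical fronts, $L^1$ stability, and the equivalence of forward, backward and sideways approximate solutions.

We smooth the data first and take a single limit at the end. The smoothed data are large in $C^1$ but have small variation, and for a linearly degenerate system this is enough for global classical existence. A classical solution is a solution in every direction, and its uniqueness is elementary. Since the data need only converge in $L^1$, we can make them vanish near the corners, so that no compatibility conditions arise. Finally, we work on half-planes, where a wave is reflected at a single boundary. One existence result, applied three times, then gives all three theorems.

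The ingredients have a history. Global classical existence for linearly degenerate systems with small variation, and the idea of reaching discontinuous solutions as limits of smooth ones, go back to Bressan \cite{Br}. See \cite{Yan,Zh,DK} for extensions, and \cite{ZY,Yang} for mixed problems. Proposition~\ref{p:half} is a result of this type, which we prove in full in the form we need. Its proof uses John's wave decomposition \cite{Jo} and a continuous version of Glimm's interaction estimate \cite{Gm,Sc}. The control construction is that of \cite{LR,Li}, with a cut-off and a sideways Cauchy problem in the spirit of Littman \cite{Lt}. Our contribution is the reduction of the $BV$ control theorems to these classical tools.

Section~\ref{s:classical} constructs the classical solutions and describes their limits. Section~\ref{s:control} proves Theorems~\ref{t:two}--\ref{t:few}.

\section{Global classical solutions}\label{s:classical}

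In this section only (H1)--(H4) are assumed.

\subsection{Preliminaries}

For $C^1$ functions, \eqref{e:cl} is equivalent to
\begin{equation}\label{e:ql}
u_t+A(u)u_x=0.
\end{equation}
Let $\mu_1(u),\dots,\mu_p(u)$ be the \emph{distinct} eigenvalues of $A(u)$, and $P_1(u),\dots,P_p(u)$ the spectral projections. They are smooth by (H2), and (H4) says that $D\mu_i\,P_i=0$. The matrices $-A$ and $A^{-1}$ have the same projections and are also linearly degenerate with nonzero eigenvalues. So all that we prove for \eqref{e:ql} remains true after reversing $t$, reversing $x$, or exchanging $t$ and $x$.

Our solutions will be as small as we wish, so we may decrease $r$ when convenient. In particular we assume that the coefficients and their first derivatives are bounded on $B_r$, and that $|\mu_i|$ and $|\mu_i-\mu_j|$ $(i\ne j)$ are bounded away from zero. For a $C^1$ function on a rectangle or half-plane $\Omega$ we put
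\[
[u]_\Omega=\sup_\Omega|u|+\sup_t\int|u_x|\,dx+\sup_x\int|u_t|\,dt,
\]
the integrals being taken over the sections of $\Omega$. This quantity is symmetric in $t$ and $x$.

We quote the standard local existence and continuation theorem for $C^1$ solutions (\cite{LY85}; see also \cite[Chapter 2]{Li}). It does not require (H4). It is usually stated on a bounded interval, which is equivalent here by finite speed of propagation.

\begin{lemma}\label{l:local}
Let $\beta\in C^1(B_r;\R^{\bar m})$ satisfy $\beta(0)=0$ and $D\beta(u)E^+(u)=\R^{\bar m}$ on $B_r$. Let $\varphi\in C^1_c((0,\infty);B_r)$ and $h\in C^1_c((0,\infty);\R^{\bar m})$. Then \eqref{e:ql} with $u(0,x)=\varphi(x)$ and $\beta(u(t,0))=h(t)$ has a maximal $C^1$ solution $u:[0,T^*)\times[0,\infty)\to B_r$, with $T^*>0$. Its support is bounded in each strip $0\le t\le\tau<T^*$. If $T^*<\infty$, then $\sup|u|=r$ or $\sup|u_x|=\infty$.
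\end{lemma}

We also recall sideways uniqueness.

\begin{lemma}\label{l:unique}
Let $\theta_\pm>0$ satisfy $-\theta_-<1/\mu_i<\theta_+$ on $B_r$ for all $i$. Let $\Delta$ be the closed triangle with apex $(t_1,x_1)$ whose base lies on the line $x=x_0$ and has endpoints $t=t_1\mp\theta_\pm(x_1-x_0)$. Two $C^1$ solutions of \eqref{e:ql} on $\Delta$ that agree on the base agree on $\Delta$.
\end{lemma}

\begin{proof}
For two such solutions $u$ and $v$, the functions $z_i=P_i(u)(u-v)$ satisfy $|(\px+\mu_i(u)^{-1}\pt)z_i|\le K\sum_j|z_j|$ for some $K$. Each characteristic of $u$, followed from a point of $\Delta$ towards $x=x_0$, stays in $\Delta$. Gronwall's lemma gives $z_i=0$.
\end{proof}

\subsection{Solutions of small variation on a half-plane}

Let $q\ge0$ and let $b\in C^1(B_r;\R^q)$ satisfy
\begin{equation}\label{e:b}
b(0)=0,\qquad Db(0)E^+(0)=Db(0)E^-(0)=\R^q.
\end{equation}
The case $q=0$, in which no boundary condition is prescribed, is allowed.

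\begin{proposition}\label{p:half}
There are $\delta_0,C>0$, depending only on $A$ and $b$, with the following property. If $\varphi\in C_c^1((0,\infty);\R^n)$ and $g\in C^1_c(\R\setminus\{0\};\R^q)$ satisfy
\[
\delta:=\|\varphi'\|_{L^1}+\|g'\|_{L^1}\le\delta_0,
\]
then \eqref{e:ql} has a $C^1$ solution on $\Pi=\{t\in\R,\ x\ge0\}$ with
\[
u(0,x)=\varphi(x),\qquad b(u(t,0))=g(t),\qquad [u]_\Pi\le C\delta.
\]
\end{proposition}

\begin{proof}
We may assume $\delta>0$. It suffices to construct $u$ for $t\ge0$. Indeed, \eqref{e:b} is invariant under time reversal, and the two halves join in a $C^1$ way because both have $u_x=\varphi'$ and $u_t=-A(\varphi)\varphi'$ at $t=0$.

By \eqref{e:b} there is a linear map $\ell:\R^n\to\R^{\bar m-q}$ such that, for $\beta=(b,\ell)$, the map $D\beta(0):E^+(0)\to\R^{\bar m}$ is invertible. Decreasing $r$, we have $|\xi|\le C|D\beta(u)\xi|$ for $u\in B_r$ and $\xi\in E^+(u)$. Let $u$ be the solution of Lemma~\ref{l:local} with $h=(g,0)$. We estimate it on $\Omega=[0,\tau]\times[0,\infty)$, where $\tau<T^*$, with constants independent of $\tau$ and of the data.

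\medskip
\emph{Step 1. The wave equations.} Put
\[
w_i=P_i(u)u_x\in\R^n,\qquad Q=\sum_{j\ne k}|w_j||w_k|.
\]
Then $u_x=\sum_jw_j$, $u_t=-\sum_j\mu_jw_j$ and $P_iu_t=-\mu_iw_i$. Write $DP_i[\xi]$ for the derivative of $P_i$ in the direction $\xi$. The identity
\[
\pt(P_iu_x)-\px(P_iu_t)=DP_i[u_t]u_x-DP_i[u_x]u_t
\]
holds for smooth $u$, and hence in distributions for $u\in C^1$. It gives
\begin{equation}\label{e:w}
\pt w_i+\px(\mu_iw_i)=F_i:=\sum_{j,k}(\mu_k-\mu_j)\,DP_i[w_j]w_k,\qquad |F_i|\le CQ,
\end{equation}
since the terms with $j=k$ vanish. Differentiating the boundary condition gives $D\beta(u)\sum_j\mu_jw_j=-(g',0)$ at $x=0$. Solving for the part of the sum that lies in $E^+(u)$, we get
\begin{equation}\label{e:refl}
|w_i(t,0)|\le C\Big(|g'(t)|+\sum_{\mu_j<0}|w_j(t,0)|\Big)\qquad\text{if }\mu_i>0.
\end{equation}

\medskip
\emph{Step 2. The mass of one family.} Fix $i$. To label the $i$-characteristics, extend $\mu_i(u(t,x))$ to a bounded $C^1$ function without zeros on $[0,\tau]\times\R$, and let $x=X(t,y)$ be its flow, with $X(0,y)=y$. Each trajectory is strictly monotone, so it lies in $\Omega$ during an interval of times $I_y$, possibly empty. It enters $\Omega$ through $t=0$ or, only if $\mu_i>0$, through $x=0$.

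In the $C^1$ coordinates $(t,y)$ we have $X_y>0$ and $dx-\mu_i\,dt=X_y\,dy$, and \eqref{e:w} becomes
\begin{equation}\label{e:z}
\pt z=X_yF_i,\qquad\text{where } z=X_yw_i.
\end{equation}
As $z$ and $X_yF_i$ are continuous, this holds classically along each characteristic. Define
\[
M_i=\int\max_{t\in I_y}|z(t,y)|\,dy,
\]
the integrand being $0$ when $I_y$ is empty. Integrate \eqref{e:z} from the entry point, and then integrate in $y$. With $S=\iint_\Omega Q\,dx\,dt$, this gives
\begin{equation}\label{e:M}
M_i\le\int_0^\infty|w_i(0,x)|\,dx+\int_0^\tau\max\{\mu_i,0\}\,|w_i(t,0)|\,dt+CS.
\end{equation}

If a $C^1$ arc $\gamma\subset\Omega$ is nowhere tangent to the $i$-characteristics, then $y$ is strictly monotone along it. Hence $\int_\gamma|w_i|\,|dx-\mu_i\,dt|=\int_\gamma|z|\,|dy|\le M_i$. Taking for $\gamma$ a horizontal line, a vertical line, or a $j$-characteristic $\gamma_j$ with $j\ne i$, we obtain
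\begin{equation}\label{e:flux}
\int_0^\infty|w_i|\,dx\le M_i,\qquad\int_0^\tau|\mu_iw_i|\,dt\le M_i,\qquad\int_{\gamma_j}|w_i|\,dt\le CM_i.
\end{equation}
The last bound, with $i$ and $j$ exchanged, yields
\begin{equation}\label{e:int}
\iint_\Omega|w_i||w_j|\,dx\,dt=\int\!\!\int_{I_y}|z||w_j|\,dt\,dy\le CM_iM_j\qquad(j\ne i).
\end{equation}

\medskip
\emph{Step 3. The variation stays small.} If $\mu_i<0$, then \eqref{e:M} gives $M_i\le C(\delta+S)$. The same bound follows for $\mu_i>0$ from \eqref{e:M}, \eqref{e:refl} and the second inequality in \eqref{e:flux}. By \eqref{e:int}, therefore,
\[
S\le C_1(\delta+S)^2.
\]
If $4C_1\delta_0<1$, this excludes $S=\delta$. Since $S$ is continuous in $\tau$ and vanishes at $\tau=0$, we have $S<\delta$ for all $\tau<T^*$. Thus $M_i\le C\delta$ for all $i$. From \eqref{e:flux} and $|u(t,x)|\le\int_x^\infty|u_x|$ we conclude, for small $\delta_0$, that
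\begin{equation}\label{e:tv}
[u]_\Omega\le C\delta\le r/2.
\end{equation}

\medskip
\emph{Step 4. The gradient stays bounded.} This is the only place where (H4) is used. It gives $\px\mu_i(u)=\sum_{j\ne i}D\mu_i\,w_j$. Let $W=\max_j\max_\Omega|w_j|$. By \eqref{e:z} and $\pt X_y=X_y\,\px\mu_i$, along an $i$-characteristic we have
\[
\Big|\frac{dw_i}{dt}\Big|=|F_i-w_i\,\px\mu_i|\le CQ\le CW\sum_{j\ne i}|w_j|,
\]
because every term of $Q$ has a factor whose index is not $i$. By the last inequality in \eqref{e:flux}, $w_i$ changes by at most $C\delta W$ along the characteristic. So $|w_i|\le C\max|\varphi'|+C\delta W$ if $\mu_i<0$. Using \eqref{e:refl} for the remaining families, we get
\[
W\le C(\max|\varphi'|+\max|g'|)+C\delta W.
\]
If $C\delta_0\le1/2$, this bounds $W$ independently of $\tau$. Together with \eqref{e:tv} and Lemma~\ref{l:local}, it shows that $T^*=\infty$. Letting $\tau\to\infty$ in \eqref{e:tv} finishes the proof.
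\end{proof}

\subsection{Limits of classical solutions}

\begin{lemma}\label{l:limit}
Let $u^\nu$ be $C^1$ solutions of \eqref{e:ql} on $\overline\D$ with $[u^\nu]_\D\le K<r$. Then a subsequence converges in $L^1(\D)$ to a function $u$ with the following properties.
\begin{itemize}
\item[(a)] $u$ satisfies \eqref{e:cl}, and $\pt\eta(u)+\px\zeta(u)=0$ for every entropy pair, in the sense of distributions.
\item[(b)] The limits $u(0+,x)$, $u(T-,x)$, $u(t,0+)$ and $u(t,L-)$ exist pointwise. They are the $L^1$ limits of the restrictions of $u^\nu$ to the four sides of $\D$, and their $BV$ norms are at most $K$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|u^\nu_t|\le C|u^\nu_x|$ and $|u^\nu_x|\le C|u^\nu_t|$. So the maps $t\mapsto u^\nu(t,\cdot)$ and $x\mapsto u^\nu(\cdot,x)$ are uniformly Lipschitz into $L^1$, with values bounded in $BV$. By the theorems of Helly and Arzel\`a--Ascoli, a subsequence converges to some $v$ in $C([0,T];L^1(0,L))$ and to some $\tilde v$ in $C([0,L];L^1(0,T))$. All sections $v(t,\cdot)$ and $\tilde v(\cdot,x)$ have $BV$ norm at most $K$, and we take them right-continuous. Then $v=\tilde v$ a.e. The identities in (a) hold for $u^\nu$ by the chain rule, and they pass to the limit.

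It remains to choose a representative for (b). Cut $\D$ along its diagonals. Set $u=v$ in the two triangles adjacent to $x=0$ and $x=L$, and $u=\tilde v$ elsewhere. Then $u(t,0+)=v(t,0+)$ exists for every $t\in(0,T)$. Letting $x\to0$ through values for which $v(\cdot,x)=\tilde v(\cdot,x)$ a.e., we find $u(\cdot,0+)=\tilde v(\cdot,0)=\lim u^\nu(\cdot,0)$ in $L^1$. The other three sides are treated in the same way.
\end{proof}

\section{Local exact boundary controllability}\label{s:control}

All three theorems follow from one lemma.

\begin{lemma}\label{l:main}
Assume (H1)--(H4), let $b$ satisfy \eqref{e:b}, and suppose that either
\begin{itemize}
\item[(i)] $q=0$ and $T$ satisfies \eqref{e:T2}, or
\item[(ii)] $T$ satisfies \eqref{e:T1}.
\end{itemize}
There are $\varepsilon_0,C>0$ with the following property. Let $\bar u,u_1:(0,L)\to\R^n$ and $g:(0,T)\to\R^q$ satisfy $\varepsilon=\bv{\bar u}+\bv{u_1}+\bv g\le\varepsilon_0$. Then \eqref{e:cl} has a weak solution $u$, with $\pt\eta(u)+\px\zeta(u)=0$ for every entropy pair, such that
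\begin{equation}\label{e:goal}
u(0+,\cdot)=\bar u,\qquad u(T-,\cdot)=u_1,\qquad b(u(\cdot,0+))=g\qquad\text{a.e.},
\end{equation}
and $\bv{u(\cdot,0+)}+\bv{u(\cdot,L-)}\le C\varepsilon$.
\end{lemma}

\subsection{Proof of Theorems \ref{t:two}--\ref{t:few}}

In each case we obtain $u$ from Lemma~\ref{l:main} and define the controls to be the free components of $b_1(u(\cdot,0+))$ and $b_2(u(\cdot,L-))$. Their $BV$ norms are at most $C\varepsilon$, since $b_1$ and $b_2$ are Lipschitz near $0$ and vanish at $0$. Then $u$ is an entropy solution of \eqref{e:cl}--\eqref{e:ibc} satisfying \eqref{e:fc}.

\emph{Two-sided control.} Use case (i).

\emph{One-sided control.} Use case (ii) with $b=b_1$ and $g=g_1$. Condition \eqref{e:b} consists of (H6) and the rank assumption of Theorem~\ref{t:one}.

\emph{Two-sided control with fewer controls.} By (H6), $D\tilde b_2(0)E^-(0)=\R^{\bar m}$. Together with the rank assumption of Theorem~\ref{t:few}, this shows that $b=\tilde b_2$ satisfies \eqref{e:b}. The reflection $x\mapsto L-x$ preserves (H1)--(H4), \eqref{e:b} and \eqref{e:T1}. Apply case (ii) to the reflected system with $g=\tilde g_2$, and reflect back. \qed

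\subsection{Proof of Lemma \ref{l:main}}

By the assumption on $T$, after decreasing $r$ we can choose $\theta_\pm$ as in Lemma~\ref{l:unique} so that the following interval $J$ has length less than $T$:
\[
\begin{array}{lll}
\text{case (i):}& x_0=L/2,& J=[-L\theta/2,\ L\theta/2],\quad\theta=\max\{\theta_-,\theta_+\};\\[3pt]
\text{case (ii):}& x_0=0,& J=[-L\theta_+,\ L\theta_-].
\end{array}
\]
For $0\le x_1\le L$, the triangle of Lemma~\ref{l:unique} with apex $(0,x_1)$ has its base in $J\times\{x_0\}$. The one with apex $(T,x_1)$ has its base in $(T+J)\times\{x_0\}$. Since $J$ and $T+J$ are disjoint, we can fix $\chi_0,\chi_1\in C_c^\infty(\R)$ with disjoint supports such that $\chi_0=1$ on $J$ and $\chi_1=1$ on $T+J$.

In Steps 1--3 we assume that $\bar u,u_1\in C_c^\infty(0,L)$ and $g\in C_c^\infty(0,T)$, and we extend them by zero. We assume that
\[
\delta=\|\bar u'\|_{L^1}+\|u_1'\|_{L^1}+\|g'\|_{L^1}
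\]
is below a small threshold, which depends only on $A$, $b$, $L$ and $T$.

\medskip
\emph{Step 1. Two half-plane solutions.} Apply Proposition~\ref{p:half} with initial time $0$ and with initial time $T$. This gives $C^1$ solutions $v_0$ and $v_1$ on $\Pi$ with
\[
v_0(0,\cdot)=\bar u,\qquad v_1(T,\cdot)=u_1,\qquad b(v_k(\cdot,x_0))=g\ \text{ on }\R,\qquad[v_k]_\Pi\le C\delta.
\]
The third condition is void in case (i), and is the boundary condition in case (ii).

\medskip
\emph{Step 2. Joining the traces.} Since $Db(0)$ is onto, there is a linear map $\pi:\R^n\to\R^{n-q}$ such that $\Psi=(b,\pi)$ is a $C^1$ diffeomorphism between neighborhoods of $0$. For $q=0$ take the identity. Define
\[
a(t)=\Psi^{-1}\big(g(t),\ \chi_0(t)\,\pi v_0(t,x_0)+\chi_1(t)\,\pi v_1(t,x_0)\big).
\]
Then $a\in C^1_c(\R)$, $\|a'\|_{L^1}\le C\delta$ and $b(a)=g$. Moreover,
\begin{equation}\label{e:a}
a=v_0(\cdot,x_0)\ \text{ on }J,\qquad a=v_1(\cdot,x_0)\ \text{ on }T+J.
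\end{equation}

\medskip
\emph{Step 3. Solving sideways.} Choose $R$ so that $(-R,\infty)$ contains $J$ and the support of $a$. Apply Proposition~\ref{p:half} with $q=0$ to the system $u_x+A(u)^{-1}u_t=0$, taking $x-x_0$ as time and $t+R$ as space. We obtain a $C^1$ solution $u$ of \eqref{e:ql} on $\{t\ge-R,\ x\in\R\}$ with
\[
u(\cdot,x_0)=a,\qquad[u]_\D\le C\delta.
\]
By \eqref{e:a} and Lemma~\ref{l:unique}, $u(0,x)=v_0(0,x)=\bar u(x)$ and $u(T,x)=v_1(T,x)=u_1(x)$ for $0\le x\le L$. In case (ii) we also have $b(u(t,0))=b(a(t))=g(t)$. Thus $u$ satisfies \eqref{e:goal}.

\medskip
\emph{Step 4. General data.} Let $f$ be any of $\bar u$, $u_1$, $g$. Replace $f$ by zero within distance $1/\nu$ of the endpoints of its interval, and mollify at scale $1/(2\nu)$. The resulting functions $f^\nu$ are smooth and compactly supported in the interval. They converge to $f$ in $L^1$, and $\|(f^\nu)'\|_{L^1}\le2\bv f$.

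If $\varepsilon_0$ is small, Steps 1--3 apply to these data for every $\nu$, with $\delta\le2\varepsilon$. They give classical solutions $u^\nu$ with $[u^\nu]_\D\le C\varepsilon<r$. Let $u$ be a limit given by Lemma~\ref{l:limit}. Part (a) of that lemma gives \eqref{e:cl} and the entropy equalities. Part (b), with the continuity of $b$, gives \eqref{e:goal} and the bound on the lateral traces. \qed

\end{document}
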